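# Rate-Optimal and Efficient Off-Policy Evaluation with Rough or Vanishing Observation Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract:** When rewards are recorded only at irregular visits, the integrated-reward value of a policy can be estimated by dividing each reward by a smoothed estimate of the visit intensity. This requires a baseline intensity that is smooth and not too small. We remove both requirements in the Cox-type modulated renewal model. For rewards that are smooth in elapsed time, we give an explicit formula for the minimax rate as a functional of the baseline. One estimator, which does not know the baseline, attains this rate whenever the rate is polynomial. Root-$N$ estimation is possible if and only if the reciprocal of the baseline is integrable, and in that case we attain the semiparametric efficiency bound. Studentized inference also remains valid at the slower optimal rates for a class of baselines that includes every increasing Weibull hazard. The results hold for many short trajectories and for a few long ones.

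*Key words and phrases:* Minimax rate, Modulated renewal process, Policy evaluation, Semiparametric efficiency.

## 1. Introduction

Off-policy evaluation uses trajectories generated by one decision rule to estimate the value of another. For Markov decision processes with evenly spaced decisions, both sieve-based confidence intervals (Shi et al., 2022) and efficient estimators (Kallus and Uehara, 2022) are available. In health records, however, patients choose when to return, and their outcomes are seen only at those visits. The usual remedy in longitudinal studies is to weight each outcome by the inverse intensity of the visit (Lin et al., 2004).

Chen, Lu, Yang and Bandyopadhyay (2026) brought these ideas together. They defined the value of a policy as a discounted time integral of the reward, modeled the gap times by a Cox-type modulated renewal process (Cox, 1972; Oakes and Cui, 1994), and solved a sieve Bellman equation with inverse-intensity-weighted rewards. Their Theorem 1 gives asymptotic normality as the number $N$ of transitions grows.

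Their weights are reciprocals of a kernel estimate of the intensity, with bandwidth conditions tailored to a twice differentiable baseline $\lambda_0$. A more serious restriction is that, with noisy rewards, the weighted reward has infinite variance when $\int 1/\lambda_0=\infty$. This happens when the intensity rises linearly from zero after a visit, which is natural for recall visits. Two of the three baselines in their simulations, $0.5x$ and $0.5x^2$, have a nonintegrable reciprocal.

This paper strengthens that theorem in three ways. First, we find the best possible rate. If the mean reward has Sobolev smoothness $\alpha\ge1$ in the time elapsed since the last visit, the rate is $\varepsilon_N$, where
$$
\varepsilon_N^2=\sup\Big\{\sum_j|J_j|^{2\alpha+1}:\ J_j\subset[0,\tau)\text{ disjoint intervals},\ \ N|J_j|^{2\alpha-1}\int_{J_j}\lambda_0\le1\Big\}\tag{1.1}
$$
and $[0,\tau)$ is the range on which the intensity is modeled. The lower bound holds for every bounded baseline. Our estimator matches it, without logarithmic loss, whenever $\varepsilon_N$ decays polynomially.

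Second, we prove asymptotic normality without assuming that $\lambda_0$ is continuous or bounded away from zero. The result covers every baseline with $\int1/\lambda_0<\infty$, which is exactly the root-$N$ range. It also covers all doubling baselines outside that range. For a smooth positive baseline, smoothness of the reward in time is not needed.

Finally, throughout the root-$N$ range we derive the efficiency bound of the Cox-type model and construct an estimator that attains it.

## 2. Framework

### 2.1 Value function

Visits occur at $0=T_0<T_1<\cdots$, with gaps $X_k=T_k-T_{k-1}$ and an observed initial gap $X_0$. The state is $S_k\in\mathbb R^d$, and the action $A_k$ lies in a finite set of integers. Put $Z_k=(S_k,X_k,A_k)$ and $W_k=(Z_k,S_{k+1})$. The following variables are drawn in turn from time-homogeneous kernels, each depending on the past only as indicated:

- $S_{k+1}$ given $Z_k$;
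- $X_{k+1}$ given $W_k$;
- the reward $R_{k+1}\in[-1,1]$ given $(W_k,X_{k+1})$, with mean $r(W_k,X_{k+1})$;
- $A_{k+1}$ given $(S_{k+1},X_{k+1})$, according to the policy in use.

For a fixed $\tau<\infty$, the gap has hazard
$$
\lambda(x\mid w)=\lambda_0(x)\rho(w),\qquad\rho(w)=\exp\{\beta_0^\top\phi(w)\},\qquad 0\le x<\tau.\tag{2.1}
$$
Its conditional law on $[\tau,\infty)$ is unrestricted. Write $\Lambda_0(J)=\int_J\lambda_0$, $\Lambda_0(x)=\Lambda_0([0,x))$ and $\bar F(x\mid w)=\exp\{-\rho(w)\Lambda_0(x)\}$.

Fix a target policy $\pi$, a discount factor $\gamma\in(0,1)$ and a reference law $\mathcal G$ for $(S_0,X_0)$. The value is
$$
V=E^\pi\sum_{k\ge0}\gamma^{T_k}\int_0^{X_{k+1}\wedge\tau}\gamma^u r(W_k,u)\,du .
$$
If gaps never exceed $\tau$, this is the integrated-reward value of Chen et al. (2026). Otherwise it omits reward accrued more than $\tau$ after the latest visit; their intensity estimate is also built on $[0,\tau]$ only.

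Let $Q(z)$ be the same expectation given $Z_0=z$. A generic transition is written $(W,X,R)$, where $W=(Z,S')$ and $X$ is the gap that ends the transition. The Bellman equation is $E(y\mid Z)=Q(Z)$, where
$$
y=\int_0^{X\wedge\tau}\gamma^ur(W,u)\,du+\gamma^X\sum_a\pi(a\mid S',X)Q(S',X,a).
$$
The discounted occupancy measure is $\nu(\cdot)=E^\pi\sum_k\gamma^{T_k}1(Z_k\in\cdot)$. For bounded $\lambda_0$ and $\phi$ we have $\sup_wE(\gamma^X\mid W=w)<1$, so $Q$ is bounded and $\nu$ is finite.

### 2.2 Assumptions

We observe $n$ independent trajectories under an unknown behavior policy. Their lengths $K_i$ are nonrandom, and $N_K=\sum_iK_i\to\infty$. List the transitions trajectory by trajectory. The first $N_0=\lfloor N_K/\log N_K\rfloor$ form a pilot sample, and the next $\lceil\log N_K\rceil$ are discarded. The remaining $N\sim N_K$ form the main sample.

Let $\mathbb P_N$ be the empirical measure of the main sample, $P_N$ its expectation, and $\mu_N$ the law of $W$ under $P_N$. The norm of $L^2(P_N)$ is $\|\cdot\|$. For a vector $\xi(z)$ of basis functions, which may depend on $N$, define
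$$
U=\gamma^X\sum_a\pi(a\mid S',X)\xi(S',X,a),\qquad D=P_N\{\xi(\xi-U)^\top\},
$$
$$
\zeta=E^\pi\xi(Z_0),\qquad\Delta_N=\min_\theta\sup_z|Q(z)-\xi(z)^\top\theta|.
$$

**(C1)** Either the $K_i$ are bounded, or the behavior chain $\{Z_k\}$ is uniformly ergodic. Both $\mu_N$ and its pilot analogue converge in total variation to a law $\mu$. We write $P$ for the law of a transition with $W\sim\mu$.

**(C2)** The functions $\lambda_0$ and $\phi$ are bounded and measurable, and $\phi(W)$ has a nonsingular covariance matrix under $\mu$.

**(C3)** We have $\sup_z|\xi(z)|^2\le L$ with $L=o(N^{1/2})$, and $P_N\xi\xi^\top$, $P_NUU^\top$ and $D^{-1}$ have bounded operator norms. As measures of $Z$, $\nu\le C\mu_N$. The $L^2(P_N)$ distance from the bounded function $\omega=d\nu/d\mu$ to the span of $\xi$ tends to zero.

**(C4)** For some $c>0$ and $\bar\kappa<\infty$, every interval $J\subset[0,\tau)$ satisfies $\Lambda_0(J)\ge c|J|^{\bar\kappa}$.

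The convergence in (C1) holds for identically distributed trajectories of a fixed common length. It also holds under uniform ergodicity when $\min_iK_i\to\infty$. Condition (C3) collects the usual stability and overlap requirements of sieve methods. For normalized B-splines, $L$ is proportional to the number of basis functions. Condition (C4) allows $\lambda_0$ to be discontinuous and to vanish to any finite order at unknown places.

Let $|g|_{\alpha,I}$ be the Sobolev seminorm on an interval $I$. Its square is $\int_I(g^{(\alpha)})^2$ for integer $\alpha$. For $\alpha=l+t$ with $l$ an integer and $0<t<1$, its square is
$$
\int_I\int_I\frac{\{g^{(l)}(x)-g^{(l)}(x')\}^2}{|x-x'|^{1+2t}}\,dx\,dx'.
$$
Put $\|g\|_\alpha=\|g\|_{L^2[0,\tau]}+|g|_{\alpha,[0,\tau]}$. We fix $\alpha\ge1$ and require one of two alternatives.

**(R1)** $\sup_w\|r(w,\cdot)\|_\alpha\le B$ for some constant $B>0$.

**(R2)** $\alpha=1$, $\inf\lambda_0>0$ and $\|\lambda_0\|_1<\infty$, where $\|\cdot\|_1$ is the Sobolev norm above. The function $r$ is only assumed measurable.

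Neither alternative asks for continuity of $r$ in $w$. Regularity in the state enters only through the approximation error $\Delta_N$.

### 2.3 Comparisons with existing results

Alternative (R2) contains the twice differentiable positive baselines for which the method of Chen et al. (2026) is designed. Their sieve is chosen so that $L\ll N^{1/2}/\log N$ and $\Delta_N=o(N^{-1/2})$, and these rates suffice here. Augmented inverse-intensity estimators for finite-horizon trials also smooth the baseline with a kernel (Gao et al., 2026). Under (R1), neither $\lambda_0$ nor $r$ needs to be estimable at any given rate, so arguments based on a product of nuisance rates do not apply.

The loss of the root-$N$ rate under weak overlap is well known for treatment effects (Khan and Tamer, 2010). Dorn (2025) obtains valid $t$-statistics in that setting under rate conditions on both nuisance functions. Mehrabi and Wager (2024) study a heavy-tailed occupancy ratio $\omega$, which is a different source of irregularity from ours.

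The closest optimality result is that of Mou et al. (2023), in the line of Donoho (1994), Armstrong and Kolesár (2021) and Hirshberg and Wager (2021). For independent data, they give a general two-point lower bound and attain it when the whole regression function lies in a ball of a reproducing kernel Hilbert space. Our lower bound uses the same classical argument. Their one-dimensional example has the exponent that our Corollary 1 gives for $\alpha=1$. Our upper bound is not covered by that theory: the class (R1) is not totally bounded in $L^2$ when $W$ is continuous, the data are dependent, and the functional involves unknown dynamics.

Several ingredients are borrowed. The density ratio in Section 3.1 is the one used by Kennedy et al. (2017) for continuous treatments. Window sizes adapted to a degenerate design appear in Gaïffas (2005). Local polynomial reproduction, paired with bump functions in poorly sampled regions, is used by Krieg and Sonnleitner (2024) for noiseless Sobolev integration.

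## 3. Off-policy evaluation

### 3.1 Reformulation

For $x<\tau$, define
$$
s(x)=P_N\{\rho(W)1(X\ge x)\},\qquad f(x)=\lambda_0(x)s(x),
$$
$$
q(w,x)=\frac{s(x)}{\rho(w)\bar F(x\mid w)},\qquad\chi(w,x)=\gamma^x\bar F(x\mid w).
$$
Then $f$ is the density of $X$ on $[0,\tau)$ under $P_N$, and $q$ is the ratio of this density to the conditional density given $W=w$. The expected integrated reward over one gap is $\int_0^\tau\chi(w,x)r(w,x)\,dx$. For any weight $g$ supported on $x<\tau$,
$$
E\{q(W,X)g(W,X)R\mid W=w\}=\int_0^\tau g(w,x)r(w,x)f(x)\,dx .
$$
Inverse-intensity weighting takes $g=\chi/f$, so that the two integrals agree for every $r$. We ask only that they agree for piecewise polynomials in $x$. This is a one-dimensional quadrature problem. Its inputs $q$ and $\chi$ involve the baseline only through $\Lambda_0$, which can be estimated without smoothing. The attainable accuracy is the quantity (1.1).

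**Proposition 1.** *Let $\lambda_0$ be bounded and measurable.*

*(i) $N\varepsilon_N^2\to\int_0^\tau dx/\lambda_0(x)\in(0,\infty]$.*

*(ii) Condition (C4) holds if and only if $\varepsilon_N=O(N^{-c})$ for some $c>0$.*

All proofs are given in the Supplementary Material below.

### 3.2 Policy evaluation

We first build a partition. Let $m=\lfloor\alpha\rfloor+1$, and let $n_0(J)$ be the number of pilot gaps in $J$. Call $J$ *sparse* if
$$
(N/N_0)\,n_0(J)\,|J|^{2\alpha-1}<1.
$$
Starting from $[0,\tau)$, halve an interval whenever none of its $2^{m+1}$ equal parts is sparse. The final intervals $I$ are called *blocks*. The $2^m$ equal parts $J$ of a block are called *cells*.

Next we fit a rough reward model. Let $j=\lceil\log\log N\rceil$. Divide the space of $W$ into the dyadic cubes of side $2^{-j}$ in $[-j,j)^{2d+2}$ and one remaining set. Divide time into $2^j$ equal bins of $[0,\tau)$ and the bin $[\tau,\infty)$. Products of these sets are called *boxes*, and their number is at most a power of $\log N$. Let $\hat r$ be the pilot average of $R$ on each box, and zero on empty boxes.

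For a block $I$ with left endpoint $x_I$, let $p_I(x)$ be the vector of powers $\{(x-x_I)/|I|\}^l$, $0\le l<m$. Let $\hat f(J)=\mathbb P_N(X\in J)$, and let $\hat E_J$ denote the main-sample mean given $X\in J$. With $\hat q$ and $\hat\chi$ from Section 3.3, put
$$
\hat G_I=2^{-m}\sum_{J\subset I}\hat E_J(p_Ip_I^\top),\qquad\hat h_I(w)=|I|^{-1}\int_I\hat\chi(w,u)p_I(u)\,du,
$$
$$
\hat b(w,x)=\hat q(w,x)\,\frac{|J|}{\hat f(J)}\,p_I(x)^\top\hat G_I^{-1}\hat h_I(w),\qquad x\in J\subset I,\tag{3.1}
$$
and $\hat b=0$ for $x\ge\tau$. In place of the inverse-intensity-weighted reward we use
$$
\hat R=\int_0^{X\wedge\tau}\gamma^u\hat r(W,u)\,du+\hat b(W,X)\{R-\hat r(W,X)\}.
$$
With $\hat D=\mathbb P_N\{\xi(\xi-U)^\top\}$ and $\hat\omega=\zeta^\top\hat D^{-1}\xi$, the estimator and its squared standard error are
$$
\hat V=\zeta^\top\hat\theta,\qquad\hat\theta=\hat D^{-1}\mathbb P_N(\xi\hat R),\qquad
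\hat\sigma_N^2=N^{-1}\mathbb P_N\big[\hat\omega^2\{\hat R+(U-\xi)^\top\hat\theta\}^2\big].
$$
If any ingredient is undefined, the estimator is set to zero.

### 3.3 Modulated renewal process model

Let $\hat\beta$ and $\hat\Lambda_0$ be the partial likelihood and Breslow estimators computed from the main-sample gaps, censored at $\tau$. Put $\hat\rho=\exp(\hat\beta^\top\phi)$ and $\hat s(x)=\mathbb P_N\{\hat\rho(W)1(X\ge x)\}$. Substitution gives $\hat q$, $\hat\chi$ and the fitted probability $\hat p(\mathsf T\mid w)$ of each time bin $\mathsf T$.

The model can also be used to reduce variance. Define
$$
\hat y=\int_0^{X\wedge\tau}\gamma^u\hat r(W,u)\,du+U^\top\hat\theta .
$$
Let $\hat H$ be the main-sample average of $\hat\omega\hat y$ on each box, clipped to $[-\log N,\log N]$. For a function $H$ that is constant on boxes, let
$$
\mathcal C(H)=\mathbb P_N\Big\{H(W,X)-\sum_{\mathsf T}H(W,\mathsf T)\hat p(\mathsf T\mid W)\Big\}.
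$$
The corrected estimator is $\hat V_*=\hat V-\mathcal C(\hat H)$. The correction serves the same purpose as the distribution-modulated Bellman equation of Chen et al. (2026).

### 3.4 Asymptotic properties

Fix the law of the states, actions and gaps. Let $\mathcal R_N$ be the set of reward kernels that satisfy (R1) and $\Delta_N\le B\varepsilon_N$.

**Theorem 1.** *(i) Suppose that $\lambda_0$ and $\phi$ are bounded. There is $c>0$ such that, for all large $N$,*
$$
\inf_{\tilde V}\ \sup_{\mathcal R_N}\ \mathrm{pr}\big(|\tilde V-V|\ge c\,\varepsilon_N\big)\ge1/4 .
$$
*The infimum includes estimators that use all $N_K$ transitions and know everything except the reward kernel.*

*(ii) Under (C1)–(C4),*
$$
\lim_{C\to\infty}\ \limsup_{N\to\infty}\ \sup_{\mathcal R_N}\ \mathrm{pr}\big(|\hat V-V|>C\varepsilon_N\big)=0 .
$$

Together with Proposition 1, this shows that under (C1)–(C3) the value can be estimated uniformly at rate $N^{-1/2}$ if and only if $\int_0^\tau1/\lambda_0<\infty$. When (C4) fails, no estimator has a uniform polynomial rate.

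Call $\Lambda_0$ *doubling* if $\Lambda_0(J')\le C\Lambda_0(J)$ for all intervals $J\subset J'\subset[0,\tau)$ with $|J'|\le2|J|$. When $\int_0^\tau1/\lambda_0<\infty$, define
$$
\psi=\omega(Z)\left[\frac{\gamma^X1(X<\tau)}{\lambda(X\mid W)}\{R-r(W,X)\}+y-Q(Z)\right],\qquad\sigma^2=P\psi^2<\infty .
$$

**Theorem 2.** *Suppose that (C1)–(C4) hold, the reward kernel is fixed, (R1) or (R2) holds, and $\Delta_N=o(\varepsilon_N)$.*

*(i) If $\int_0^\tau1/\lambda_0<\infty$, then $N^{1/2}(\hat V-V)=N^{1/2}\mathbb P_N\psi+o_p(1)\to_d\mathcal N(0,\sigma^2)$, and $N\hat\sigma_N^2\to_p\sigma^2$.*

*(ii) If $\Lambda_0$ is doubling and $\mathrm{var}(R\mid W,X)$ is bounded away from zero, then $(\hat V-V)/\hat\sigma_N\to_d\mathcal N(0,1)$. Moreover, $\hat\sigma_N/\varepsilon_N$ is bounded away from zero and infinity in probability.*

For the efficiency bound, let $M(x)=1(X\le x,\,X<\tau)-\rho(W)\Lambda_0(X\wedge x)$ for $x\le\tau$. The scores of model (2.1) form the space
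$$
\mathcal T=\Big\{\int_0^\tau\{c^\top\phi(W)+g(x)\}\,dM(x):\ c\text{ a constant vector},\ \int g^2\lambda_0<\infty\Big\}.
$$
Let $\Pi$ be the projection onto $\mathcal T$ in $L^2(P)$. Put $\mathcal KH=H-E(H\mid W)-\Pi H$ and $H_*=E(\omega y\mid W,X\wedge\tau)$.

**Theorem 3.** *Under the conditions of Theorem 2(i),*
$$
N^{1/2}(\hat V_*-V)=N^{1/2}\mathbb P_N(\psi-\mathcal KH_*)+o_p(1)\to_d\mathcal N(0,\sigma_*^2),\qquad\sigma_*^2=\sigma^2-P(\mathcal KH_*)^2 .
$$
*The estimator $\hat V_*$ is regular, and $\sigma_*^2$ is the semiparametric efficiency bound in the model of Section 2.1.*

Thus no regular estimator in this model, including any based on a smoothed intensity, has a smaller asymptotic variance than $\hat V_*$.

## 4. Example: Weibull baselines

**Corollary 1.** *If $\lambda_0(x)\asymp x^\kappa$ on $(0,\tau)$ with $\kappa\ge0$, then $\Lambda_0$ is doubling, (C4) holds, and*
$$
\varepsilon_N\asymp\begin{cases}N^{-1/2},&\kappa<1,\\ (\log N/N)^{1/2},&\kappa=1,\\ N^{-(2\alpha+1)/(4\alpha+2\kappa)},&\kappa>1.\end{cases}
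$$

The baselines $1.5$, $0.5x$ and $0.5x^2$ used by Chen et al. (2026) therefore fall into three different regimes. For the last two, no estimator is uniformly root-$N$ consistent, even if the intensity is known. Under the conditions of Theorem 2(ii), the interval $\hat V\pm1.96\,\hat\sigma_N$ has asymptotic coverage 95% and length of order $\varepsilon_N$ in all three cases. The user does not need to know $\kappa$.

## 5. Discussion

The baseline intensity affects the attainable rate only through the interval masses in (1.1). When the reward is smooth in elapsed time, the baseline itself never has to be estimated.

The results have several limits. We keep the Cox-type model and a finite $\tau$, and we treat $\alpha$ as known, although $\alpha=1$ suffices throughout the root-$N$ range. The rate bound is uniform over rewards, whereas the normal limits concern a fixed reward kernel. We assume a time-homogeneous reward law, which is stronger than a time-homogeneous conditional mean. Condition (C3) excludes a point-mass $\mathcal G$ on a continuous state space, which Chen et al. (2026) allow. Our comparison is with the theorem in their main text, and we do not claim that each of our regularity conditions follows from those in their supplement. We have not studied finite-sample performance.

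## Supplementary Material

Constants implicit in $\lesssim$ do not depend on $N$, and they depend on the reward kernel only through $B$.

### S1. Preliminaries

The functions $\chi$, $s$ and $q$ are bounded away from zero and infinity, and $\chi$ and $s$ are uniformly Lipschitz in $x$. Uniformly in $w$,
$$
\lambda(x\mid w)\bar F(x\mid w)\asymp f(x)\asymp\lambda_0(x),\qquad x<\tau.\tag{S.1}
$$

Under (C1), the list of transitions is $\varphi$-mixing with geometrically decaying coefficients, uniformly in $N$. Ibragimov (1962) bounds the covariance of variables $Y,Y'$ separated by $l$ steps by $2\varphi(l)^{1/2}(EY^2\,EY'^2)^{1/2}$. Hence, for scalar, vector or matrix functions $g$ with Euclidean norm $|g|$,
$$
E|(\mathbb P_N-P_N)g|^2\lesssim N^{-1}P_N|g|^2.\tag{S.2}
$$
The maximal correlations also decay geometrically. For centered variables $Y_t$ with this property and $l\ge2$, Theorem 1.1 of Shao (1995) gives
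$$
E\Big|\sum_{t\le N}Y_t\Big|^l\lesssim\big(N\max_tEY_t^2\big)^{l/2}+N\max_tE|Y_t|^l .
$$
So, if $|g|\lesssim1(X\in J)$ with $J\subset[0,\tau)$,
$$
E|N(\mathbb P_N-P_N)g|^l\lesssim\{N\Lambda_0(J)\}^{l/2}+N\Lambda_0(J).\tag{S.3}
$$
The same inequalities hold for the pilot sample.

Because of the discarded transitions, the joint law of the two samples is within $o(1)$ in total variation of the product of their laws. We may therefore treat the samples as independent.

Call an interval *admissible* if $N|J|^{2\alpha-1}\Lambda_0(J)\le1$.

### S2. Proofs of Proposition 1, Corollary 1 and Theorem 1(i)

**Proof of Proposition 1.** For admissible $J$, the Cauchy–Schwarz inequality gives
$$
N|J|^{2\alpha+1}\le|J|^2/\Lambda_0(J)\le\int_J1/\lambda_0.\tag{S.4}
$$
Hence $N\varepsilon_N^2\le\int1/\lambda_0$.

For the converse, cut $[0,\tau)$ from the left into admissible intervals, with equality in the constraint for all but the last. Along any subsequence on which the greatest length stays away from zero, $N\varepsilon_N^2\to\infty$. Along any subsequence on which it tends to zero, use $N\varepsilon_N^2\ge\sum_J\int_J|J|/\Lambda_0(J)\,dx$, where the sum omits the last interval. Lebesgue's differentiation theorem and Fatou's lemma show that the lower limit is at least $\int1/\lambda_0$. This proves (i). In particular, $\varepsilon_N\gtrsim N^{-1/2}$.

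Under (C4), admissible intervals have length $O(N^{-1/(\bar\kappa+2\alpha-1)})$, so $\varepsilon_N$ decays polynomially. Conversely, suppose that $\varepsilon_N\le CN^{-c}$. Given $J$, take the smallest $N$ with $CN^{-c}<|J|^{\alpha+1/2}$. Then $J$ is not admissible, so $\Lambda_0(J)>|J|^{1-2\alpha}/N$. This gives (C4). ∎

**Proof of Corollary 1.** For $J=[x,x')$ we have $\Lambda_0(J)\asymp|J|\,x'^\kappa$, which gives doubling and (C4). Put $h=N^{-1/(2\alpha+\kappa)}$. Admissible intervals have length $O(h)$. In a disjoint family, those that meet $[0,h)$ therefore contribute $O(h^{2\alpha+1})$ to (1.1). By (S.4), the others contribute $O(N^{-1}\int_h^\tau x^{-\kappa}dx)$.

For the lower bound, cut $[h,\tau)$ as in the preceding proof. The baseline varies by a bounded factor on each piece, so $\varepsilon_N^2\gtrsim N^{-1}\int_h^{\tau/2}x^{-\kappa}dx$. Since $h^{2\alpha+1}=N^{-1}h^{1-\kappa}$, the two bounds match. ∎

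**Proof of Theorem 1(i).** Choose finitely many disjoint admissible intervals $J$, with left endpoints $x_J$, such that $a^2=\sum|J|^{2\alpha+1}\ge\varepsilon_N^2/2$. Let $g_0\ge0$ be a nonzero smooth function with compact support in $(0,1)$. For a small constant $c_0$, put
$$
g(x)=c_0a^{-1}\sum_J|J|^{2\alpha}g_0\{(x-x_J)/|J|\}.
$$
Scaling and admissibility give
$$
\sup g\lesssim c_0,\qquad\|g\|_\alpha\lesssim c_0,\qquad N\int g^2\lambda_0\lesssim c_0^2,\qquad\int g\asymp c_0\varepsilon_N .
$$
For fractional $\alpha$, the norm bound uses the fact that at most two summands contribute at any pair $(x,x')$.

Compare two kernels with rewards in $\{-1,1\}$, one with mean $0$ and one with mean $g(X)$. The first has $Q=0$ and $V=0$. The second has $V\gtrsim\int g$, by counting only the first gap, and $\Delta_N\le\sup|Q|\lesssim\int g$. Both belong to $\mathcal R_N$ for small $c_0$.

States, actions and gaps have the same law under the two kernels. The Kullback–Leibler divergence of the second data law from the first is thus at most $\sum_tEg(X_t)^2\lesssim c_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point bound completes the proof. ∎

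### S3. The partition and the preliminary estimators

**Lemma S1.** *With probability tending to one, the following statements hold.*

*(a) $\max_I|I|\le N^{-c}$ for some $c>0$, and there are $O(N)$ cells.*

*(b) Every cell satisfies $N\Lambda_0(J)\gtrsim|J|^{1-2\alpha}$.*

*(c) Every block $I$ contains an interval $J_I$ of length $2^{-m-1}|I|$ with $N\Lambda_0(J_I)\lesssim|I|^{1-2\alpha}$.*

*(d) $\sum_I|I|^{2\alpha+1}\asymp\varepsilon_N^2$.*

**Proof.** An interval that is not sparse has length at least $1/N$. The algorithm therefore examines only dyadic intervals of length $\gtrsim1/N$, and there are $O(N)$ of these. Fix $a>0$. By (S.3) with large $l$ and a union bound, with probability tending to one they all satisfy
$$
|n_0(J)-En_0(J)|\le N^{a/3}\big[1+\{N_0\Lambda_0(J)\}^{1/2}\big].
$$
Since $En_0(J)\asymp N_0\Lambda_0(J)$ and $N/N_0\lesssim\log N$, it follows that
$$
cN\Lambda_0(J)-N^a\le(N/N_0)n_0(J)\le CN\Lambda_0(J)+N^a.\tag{S.5}
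$$

Take $a=1/2$. By (C4), a sparse interval satisfies $N|J|^{\bar\kappa}\lesssim|J|^{1-2\alpha}+N^{1/2}$, so its length is polynomially small. Every block has a sparse part $J_I$, and (a) follows. Every block then has a parent that was halved, so none of its cells is sparse. Apply (S.5) again with $a$ smaller than the exponent in (a). Now $N^a=o(|J|^{1-2\alpha})$ uniformly, which gives (b) and (c).

Shrinking each $J_I$ by a fixed factor makes it admissible, so $\sum|I|^{2\alpha+1}\lesssim\varepsilon_N^2$. In the other direction, suppose that an admissible interval $J'$ contains $l$ whole cells. Then (b) gives $1\ge N|J'|^{2\alpha-1}\Lambda_0(J')\gtrsim l$. Thus $J'$ meets a bounded number of cells, and $|J'|^{2\alpha+1}\lesssim\sum_J|J\cap J'|^{2\alpha+1}$. Summing over disjoint $J'$ proves (d). ∎

Put $\delta=r-\hat r$ and
$$
\eta_1(w)^2=\varepsilon_N^{-2}\sum_J\frac{|J|^{2\alpha+1}}{\Lambda_0(J)}\int_J\delta(w,x)^2\lambda_0(x)\,dx+\int_0^\tau\delta(w,x)^2dx .
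$$

**Lemma S2.** *On the event of Lemma S1, $\eta_1\lesssim1$. For a fixed reward kernel, under (R1) or (R2), $\|\eta_1\|\to_p0$.*

**Proof.** The first claim follows from Lemma S1(d). By (C1), it suffices to prove the second with $\mu_N$ replaced by its pilot analogue.

Let $\bar r$ be the population mean of $R$ on each box under the average pilot law. The sets of the $W$-partition with probability below $N^{-1/4}$ have total probability $o(1)$. By (C4), each box over any other set has probability at least $N^{-1/4}$ divided by a power of $\log N$. On these boxes, (S.2) gives $\max|\hat r-\bar r|\to_p0$. It remains to compare $\bar r$ with $r$.

Under (R2), all cells have length of order $N^{-1/2}$, so $\eta_1^2\asymp\int\delta^2dx$. Averaging over boxes is an $L^2$ contraction, and it converges on bounded uniformly continuous functions. These are dense in $L^2(P)$, so (C1) and (S.1) give the claim.

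Under (R1), $\eta_1(w)\lesssim\sup_{x<\tau}|\delta(w,x)|$, and the functions $r(w,\cdot)$ are uniformly Hölder of order $1/2$. Let $W'$ be drawn from the average pilot law, conditioned on the partition set containing $w$. By (S.1),
$$
\sup_{x<\tau}|\bar r(w,x)-r(w,x)|\lesssim E\sup_{x<\tau}|r(W',x)-r(w,x)|+2^{-j/2}.
$$
The integral over $w$ of the right side tends to zero if $w\mapsto r(w,\cdot)\in C[0,\tau]$ is bounded and uniformly continuous. Such maps are dense in $L^1(\mu;C[0,\tau])$. Replacing $r$ by one of them changes the integrated first term by at most twice their $L^1(\mu)$ distance plus $o(1)$. ∎

The next lemma is the familiar expansion for the Cox model (Andersen and Gill, 1982; Oakes and Cui, 1994). We prove it because we need a polynomial remainder under dependence. Define
$$
\bar\phi(x)=P_N\{\phi\rho1(X\ge x)\}/s(x),\qquad\Sigma_N=P_N\Big\{\int_0^\tau(\phi-\bar\phi)\,dM\Big\}^{\otimes2},
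$$
$$
\upsilon_\beta=\Sigma_N^{-1}\int_0^\tau(\phi-\bar\phi)\,dM,\qquad\upsilon_x=\int_0^x\frac{dM}{s}-\upsilon_\beta^\top\int_0^x\bar\phi\,d\Lambda_0 .
$$
By (C1), (C2) and $\Lambda_0(\tau)>0$, the matrix $\Sigma_N$ has a positive definite limit.

**Lemma S3.** *Uniformly in $x\le\tau$, the errors $\hat\beta-\beta_0$, $\hat\Lambda_0(x)-\Lambda_0(x)$ and $\hat s(x)-s(x)$ are $O_p(N^{-1/2})$. The first two equal $\mathbb P_N\upsilon_\beta$ and $\mathbb P_N\upsilon_x$, respectively, up to $O_p(N^{-9/16})$.*

**Proof.** For bounded $g(W)$, consider the process $N^{1/2}(\mathbb P_N-P_N)\{g1(X<x)\}$. By (S.3), an increment over a length $h\ge1/N$ has fourth moment $O(h^2)$. The largest increment on a grid of mesh $h$ therefore has $L^4$ norm $O(h^{1/4})$. Sum over dyadic meshes down to order $1/N$. Below that scale, use monotonicity for the positive and negative parts of $g$. The supremum of the process is $O_p(1)$, and its modulus of continuity at distance $N^{-1/4}$ is $O_p(N^{-1/16})$.

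Let $\tilde s$ and $\tilde\phi$ be the empirical versions of $s$ and $\bar\phi$ at $\beta_0$. Let $A$ be either $\tilde\phi-\bar\phi$ or $1/\tilde s-1/s$. Then $\sup|A|=O_p(N^{-1/2})$, and the modulus of $A$ at distance $N^{-1/4}$ is $O_p(N^{-9/16})$. The process $\mathbb P_NM$ has bounded variation and supremum $O_p(N^{-1/2})$. Approximating $A$ by a step function with $O(N^{1/4})$ steps gives
$$
\sup_x\Big|\int_0^xA\,d\mathbb P_NM\Big|=O_p(N^{-9/16}+N^{1/4-1})=O_p(N^{-9/16}).\tag{S.6}
$$

The normalized score at $\beta_0$ is therefore
$$
\mathbb P_N\int(\phi-\tilde\phi)\,dM=\Sigma_N\mathbb P_N\upsilon_\beta+O_p(N^{-9/16}).
$$
The observed information is Lipschitz in $\beta$ and equals $\Sigma_N+O_p(N^{-1/2})$ at $\beta_0$. Concavity and Taylor expansion give the claims for $\hat\beta$, and hence for $\hat s$. Expanding the Breslow estimator in $\beta$ gives
$$
\hat\Lambda_0(x)-\Lambda_0(x)=\int_0^x\frac{d\mathbb P_NM}{\tilde s}-(\hat\beta-\beta_0)^\top\int_0^x\bar\phi\,d\Lambda_0+O_p(N^{-1}).
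$$
Now (S.6) yields the stated expansion. Integration by parts, with $1/s$ monotone, yields the uniform rate. ∎

From here on we condition on the pilot sample and work on the event of Lemma S1. For a fixed reward kernel, a subsequence argument lets us also assume that $\|\eta_1\|\to0$.

### S4. The weights

Let $E_J$ be expectation under $P_N$ given $X\in J$. Put $f(J)=\int_Jf$, and let $k(x)=|J|/f(J)$ on each cell $J$ and $k(x)=0$ for $x\ge\tau$. The population version of (3.1) is $b=qk\,p_I^\top G_I^{-1}h_I$, where
$$
G_I=|I|^{-1}\int_Ip_Ip_I^\top kf\,dx,\qquad h_I(w)=|I|^{-1}\int_I\chi(w,x)p_I(x)\,dx .
$$
Define the conditional bias $v(w)=E(b\delta\mid W=w)-\int_0^\tau\chi(w,x)\delta(w,x)\,dx$.

**Lemma S4.** *(a) The matrices $G_I^{-1}$ are uniformly bounded, and so are the $\hat G_I^{-1}$ when no cell is empty. Moreover,*
$$
|b|\lesssim k,\qquad\sup_{w,\,x<\tau}|\hat b-b|/k=o_p(1),\qquad E(k^2\mid W)\lesssim N\varepsilon_N^2,\qquad\sup k=o(N\varepsilon_N).
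$$

*(b) Under (R1) or (R2), $|v|\le\varepsilon_N\eta_2$ for a function $\eta_2\lesssim1$. For a fixed reward kernel, $\|\eta_2\|\to0$.*

*(c) If $\int1/\lambda_0<\infty$, then $\sup_w\int_0^\tau\{b(w,x)-\gamma^x/\lambda(x\mid w)\}^2\lambda_0(x)\,dx\to0$.*

*(d) If $\Lambda_0$ is doubling, then $\inf_w\int_0^\tau b(w,x)^2\lambda_0(x)\,dx\gtrsim N\varepsilon_N^2$.*

**Proof.** (a) Since $2^m\ge2m$, each block has $m$ pairwise nonadjacent cells. Any choice of one point from each of them gives a Vandermonde matrix, in the rescaled variable, with uniformly bounded inverse. Averaging over these choices bounds $G_I$ and $\hat G_I$ from below, whatever the distributions within the cells. Hence $|b|\lesssim k$.

Lemma S1 gives $Nf(J)\gtrsim N^c$. By (S.3) and a union bound, $\max_J|\hat f(J)/f(J)-1|$ and $\max_I|\hat G_I-G_I|$ tend to zero in probability. With Lemma S3, this proves the claim about $\hat b$. Finally,
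$$
E(k^2\mid W)\lesssim\sum_J\frac{|J|^2}{f(J)}\lesssim N\sum_J|J|^{2\alpha+1}\lesssim N\varepsilon_N^2,
$$
and $k\lesssim N|J|^{2\alpha}\lesssim N\varepsilon_N|J|^{\alpha-1/2}$ on $J$.

(b) Let $\mathcal P_I$ be the projection onto polynomials of degree below $m$ in $L^2(I,kf\,dx)$. By (a), it is uniformly bounded in supremum norm. The definitions give
$$
v(w)=\sum_I\int_I\chi(w,x)\{\mathcal P_I\delta(w,\cdot)-\delta(w,\cdot)\}(x)\,dx .
$$
For large $N$, $\hat r(w,\cdot)$ is constant on each block, so $\delta$ may be replaced by $r$ in this formula.

The Bramble–Hilbert lemma, including its fractional form (Dupont and Scott, 1980), and Sobolev embedding show that any $g$ is within $C|I|^{\alpha-1/2}|g|_{\alpha,I}$ of such a polynomial, uniformly on $I$. Also, $\sum_I|g|_{\alpha,I}^2\le\|g\|_\alpha^2$. By the Cauchy–Schwarz inequality,
$$
\sum_I\int_I|\mathcal P_Ig-g|\lesssim\sum_I|I|^{\alpha+1/2}|g|_{\alpha,I}\lesssim\varepsilon_N\|g\|_\alpha .
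$$
For smooth $g$, Taylor's theorem bounds the same sum by a constant times
$$
\sup|g^{(m)}|\sum_I|I|^{m+1}\lesssim\varepsilon_NN^{-c(m-\alpha)}\sup|g^{(m)}| .
$$
Under (R1), we may therefore take
$$
\eta_2(w)=C\inf_{g\text{ smooth}}\big\{\|r(w,\cdot)-g\|_\alpha+N^{-c(m-\alpha)}\sup|g^{(m)}|\big\}.
$$
This is at most $CB$. It tends to zero for each $w$, because $m>\alpha$ and smooth functions are dense. Dominated convergence and (C1) give $\|\eta_2\|\to0$.

For (R2) and for part (c), compare $G_I$ with the Gram matrix of the uniform distribution on $I$. Since $\chi$ is Lipschitz and projections reproduce constants,
$$
\sup_{w,\,x\in I}\big|p_I(x)^\top G_I^{-1}h_I(w)-\chi(w,x)\big|\lesssim|I|+|I|^{-1}\int_I|kf-1|.\tag{S.7}
$$
Under (R2), $|I|\asymp N^{-1/2}$ and $|kf-1|\lesssim|I|+(|I|\int_I\lambda_0'^2)^{1/2}$ on $I$. Thus $kf\,p_I^\top G_I^{-1}h_I-\chi$ has $L^2(dx)$ norm $O(N^{-1/2})$ on $[0,\tau)$. Its inner product with $\delta(w,\cdot)$ is $v(w)$, so $\eta_2=C\eta_1$ suffices.

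(c) Put $k_0=|J|/\Lambda_0(J)$ on each cell. Then $k_0\to1/\lambda_0$ almost everywhere, and $\int k_0^2\lambda_0=\int k_0$. By Fatou's lemma,
$$
\int(k_0-1/\lambda_0)^2\lambda_0=\int1/\lambda_0-\int k_0\to0 .
$$
At every Lebesgue point where $\lambda_0>0$, the right side of (S.7) for the block containing that point tends to zero. Also, $sk/k_0\to1$ uniformly. Hence $\sup_w|b/k_0-\gamma^x/\rho(w)|$ is bounded and tends to zero for almost every $x$. The last display and dominated convergence prove (c).

(d) Reproduction of constants gives $\int_I(b/q)f=\int_I\chi\gtrsim|I|$. Therefore $\int_Ib^2\lambda_0\gtrsim|I|^2/\Lambda_0(I)$. Doubling and Lemma S1(c) give $N\Lambda_0(I)\lesssim|I|^{1-2\alpha}$. Now sum over $I$ and use Lemma S1(d). ∎

The next lemma is the main step. It shows that the pilot error needs no rate of convergence.

**Lemma S5.** *For any nonrandom vector function $g(Z)$, whose form and dimension may depend on $N$,*
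$$
\Xi(g):=\mathbb P_N\Big[g\Big\{\hat b\delta-\int_0^{X\wedge\tau}\gamma^u\delta(W,u)\,du\Big\}\Big]=O_p\{\varepsilon_N\|g(\eta_1+\eta_2)\|\}.
$$

**Proof.** Put $e_I^2=\sum_{J\subset I}E_J|g\delta|^2$ and $e^2=\sum_I|I|^{2\alpha+1}e_I^2$. By (S.1), $e\lesssim\varepsilon_N\|g\eta_1\|$. Let $t_J=\hat f(J)/f(J)-1$. We work on the event $\max_J|t_J|\le1/2$, whose probability tends to one.

*Step 1: the Cox estimates.* Define $\tilde b$ by (3.1) with the true $q$ and $h_I$. Lemma S3 gives $|\hat b-\tilde b|\le O_p(N^{-1/2})k$ uniformly. Since $\lambda_0$ is bounded, Lemma S1(b) implies $N|I|^{2\alpha}\gtrsim1$. Hence
$$
P_N(k|g\delta|)\lesssim\sum_I|I|e_I\lesssim\Big(\sum_I|I|e_I^2\Big)^{1/2}\lesssim N^{1/2}e,
$$
and $\mathbb P_N\{g(\hat b-\tilde b)\delta\}=O_p(e)$.

*Step 2: the empirical quadrature rule.* The matrix operations below are applied to each coordinate of $g$. Define
$$
\Gamma_I=2^{-m}\sum_{J\subset I}E_J(gq\delta\,h_Ip_I^\top),\qquad Y_I=gq\delta\,h_Ip_I^\top-p_Ip_I^\top G_I^{-1}\Gamma_I .
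$$
Then $E_J|Y_I|^2\lesssim e_I^2$. Let $\hat\Gamma_I$ be the empirical version of $\Gamma_I$. We have
$$
\mathbb P_N(g\tilde b\delta)-P_N(gb\delta)=\sum_I|I|\,\mathrm{tr}(\hat G_I^{-1}\hat\Gamma_I-G_I^{-1}\Gamma_I),
$$
$$
\hat G_I^{-1}\hat\Gamma_I-G_I^{-1}\Gamma_I=\hat G_I^{-1}\{(\hat\Gamma_I-\Gamma_I)-(\hat G_I-G_I)G_I^{-1}\Gamma_I\}.
$$
Write $\mathcal L_J(Y)=\mathbb P_N\{(Y-E_JY)1(X\in J)\}/f(J)$, so that $(\hat E_J-E_J)Y=\mathcal L_J(Y)/(1+t_J)$. The two identities give
$$
\mathbb P_N(g\tilde b\delta)-P_N(gb\delta)=\sum_I\sum_{J\subset I}|J|\,\mathrm{tr}\Big\{\frac{\hat G_I^{-1}}{1+t_J}\,\mathcal L_J(Y_I)\Big\}.\tag{S.8}
$$
By (S.2) and Lemma S1(b),
$$
E|\mathcal L_J(Y)|^2\lesssim|J|^{2\alpha-1}E_J|Y|^2,\qquad Et_J^2\lesssim|J|^{2\alpha-1}.\tag{S.9}
$$

Replace $\hat G_I^{-1}/(1+t_J)$ by $G_I^{-1}$ in (S.8). The result is the empirical mean of a single centered function whose pieces have disjoint supports. By (S.2), its second moment is at most a constant times
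$$
\sum_I\sum_{J\subset I}\frac{|J|^2e_I^2}{Nf(J)}\lesssim e^2 .
$$
The replacement changes each matrix by at most a constant times $|t_J|+\sum_{J'\subset I}|\mathcal L_{J'}(p_Ip_I^\top)|$. By (S.9) and the Cauchy–Schwarz inequality, the resulting error has expected norm, on our event, at most a constant times
$$
\sum_I|I|^{2\alpha}e_I\le e\Big(\sum_I|I|^{2\alpha-1}\Big)^{1/2}\lesssim e .
$$
The last inequality uses $\alpha\ge1$. Thus (S.8) is $O_p(e)$.

*Step 3: the remaining terms.* By (S.2),
$$
(\mathbb P_N-P_N)\Big\{g\int_0^{X\wedge\tau}\gamma^u\delta\,du\Big\}=O_p(N^{-1/2}\|g\eta_1\|).
$$
What remains of $\Xi(g)$ is $P_N(gv)$. By Lemma S4(b), its norm is at most $\varepsilon_N\|g\eta_2\|$. ∎

### S5. Proofs of Theorem 1(ii) and Theorem 2

*The sieve weights.* Put $\omega_L=\zeta^\top D^{-1}\xi$ and $\omega_N=d\nu/d\mu_N$. Conditions (C1) and (C3) give $\|\omega_N-\omega\|\to0$. Telescoping along the target chain gives $\zeta=P_N\{\omega_N(\xi-U)\}$. For every vector $c$,
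$$
\zeta^\top D^{-1}-c^\top=P_N\{(\omega_N-c^\top\xi)(\xi-U)^\top\}D^{-1}.
$$
By (C3), $\|\omega_L-c^\top\xi\|\lesssim\|\omega_N-c^\top\xi\|$. Hence $\|\omega_L-\omega\|\to0$.

By (S.2), $|\hat D-D|=O_p(LN^{-1/2})=o_p(1)$. The same bound holds for the errors of $\mathbb P_N\xi\xi^\top$ and $\mathbb P_NUU^\top$. Moreover, $\hat\omega-\omega_L=\hat c^\top\xi$, where
$$
\hat c^\top=-(\mathbb P_N-P_N)\{\omega_L(\xi-U)^\top\}\hat D^{-1}=O_p\{(L/N)^{1/2}\}.
$$
In particular, $\sup|\hat\omega-\omega_L|=o_p(1)$. With Lemma S4(a), this gives
$$
\mathbb P_N(\hat\omega\hat b-\omega b)^2=o_p(N\varepsilon_N^2).\tag{S.10}
$$

*The expansion.* Let $\theta_*$ attain $\Delta_N$. The estimating equation gives
$$
\hat D(\hat\theta-\theta_*)=\mathbb P_N[\xi\{\hat b(R-r)+y-Q+\varrho\}]+\Xi(\xi),\qquad|\varrho|\le2\Delta_N.\tag{S.11}
$$
Also, $|\zeta^\top\theta_*-V|\le\Delta_N$. Therefore
$$
\hat V-V=\mathbb P_N\{\hat\omega\hat b(R-r)\}+\mathbb P_N\{\hat\omega(y-Q)\}+\Xi(\omega_L)+\hat c^\top\Xi(\xi)+O_p(\Delta_N).
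$$
Given all states, actions and gaps, the errors $R-r$ are independent, centered and bounded, while $\hat\omega$ and $\hat b$ are fixed. By (S.10), replacing $\hat\omega\hat b$ by $\omega b$ in the first term costs $o_p(\varepsilon_N)$. By (S.2) and the Bellman equation, replacing $\hat\omega$ by $\omega$ in the second term costs $O_p(L/N)+o_p(N^{-1/2})$. Lemma S5 gives $\hat c^\top\Xi(\xi)=O_p(LN^{-1/2}\varepsilon_N)$. Thus
$$
\hat V-V=\mathbb P_N\psi_N+\Xi(\omega_L)+O_p(\Delta_N)+o_p(\varepsilon_N),\qquad\psi_N=\omega\{b(R-r)+y-Q\}.\tag{S.12}
$$
Here $P_N\psi_N=0$, $P_N\psi_N^2\lesssim N\varepsilon_N^2$ and $\Xi(\omega_L)=O_p(\varepsilon_N)$. These bounds use only the boundedness of $\eta_1$ and $\eta_2$, so they are uniform over $\mathcal R_N$. This proves Theorem 1(ii).

*Normality.* Under the conditions of Theorem 2,
$$
\|\omega_L(\eta_1+\eta_2)\|\lesssim\|\omega_L-\omega\|+\|\eta_1+\eta_2\|\to0 .
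$$
Lemma S5 and (S.12) now give $\hat V-V=\mathbb P_N\psi_N+o_p(\varepsilon_N)$.

In case (i), $\varepsilon_N\asymp N^{-1/2}$, and Lemma S4(c) gives $\|\psi_N-\psi\|\to0$. With (S.2), this proves the stated expansion. Since $E(\psi^2\mid W)$ is bounded, $P_N\psi_N^2\to\sigma^2$. If $\sigma=0$, the degenerate limit follows from (S.2), and $\mathbb P_N\psi_N^2\to_p0$.

In case (ii), Lemma S4(d), the lower bound on the reward variance and $P\omega\ge1$ give $P_N\psi_N^2\asymp N\varepsilon_N^2$. The same order holds in case (i) when $\sigma>0$.

In both nondegenerate cases, Lemma S4(a) gives $\sup\psi_N^2=o(NP_N\psi_N^2)$. Applying (S.2) to $\psi_N^2$ shows that $\mathbb P_N\psi_N^2/P_N\psi_N^2\to_p1$. The successive values of $\psi_N/(NP_N\psi_N^2)^{1/2}$ are thus uniformly vanishing martingale differences whose squares sum to $1+o_p(1)$. By Theorem 2.3 of McLeish (1974), their sum converges to $\mathcal N(0,1)$.

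*The standard error.* Equation (S.11) and the bounds above give $|\hat\theta-\theta_*|=O_p(L^{1/2}\varepsilon_N)$. The difference between $\hat\omega\{\hat R+(U-\xi)^\top\hat\theta\}$ and $\psi_N$ is
$$
(\hat\omega\hat b-\omega b)(R-r)+(\hat\omega-\omega)(y-Q)+\hat\omega\Big\{\hat b\delta-\int_0^{X\wedge\tau}\gamma^u\delta\,du\Big\}+\hat\omega\{(U-\xi)^\top(\hat\theta-\theta_*)+\varrho\}.
$$
Each term has empirical second moment $o_p(N\varepsilon_N^2)$. For the first two, use (S.10) and the convergence of $\hat\omega$. For the third, use $E(k^2\delta^2\mid W)+\int\delta^2dx\lesssim N\varepsilon_N^2\eta_1^2$. In the fourth, the expression in braces is uniformly $O_p(L\varepsilon_N)+O(\Delta_N)=o_p(N^{1/2}\varepsilon_N)$. Hence $N\hat\sigma_N^2=\mathbb P_N\psi_N^2+o_p(N\varepsilon_N^2)$, and Theorem 2 follows. ∎

### S6. Proof of Theorem 3

Define $\Pi_N$ and $\mathcal K_N$ as $\Pi$ and $\mathcal K$, with $P_N$ in place of $P$. Elements of $\mathcal T$ have conditional mean zero given $W$. So $\mathcal K_N$ is an orthogonal projection, and its range consists of centered functions.

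*Step 1: a single box.* Let $H$ be the indicator of a box $\mathsf A\times\mathsf T$. By Taylor expansion, (S.2) and Lemma S3, uniformly over boxes,
$$
\mathbb P_N\big[1(W\in\mathsf A)\{\hat p(\mathsf T\mid W)-\mathrm{pr}(X\in\mathsf T\mid W)\}\big]=\mathbb P_N\upsilon_H+O_p(N^{-9/16}).
$$
Here $\upsilon_H\in\mathcal T$ is a linear combination of $\upsilon_\beta$ and of $\upsilon_x$ at the finite endpoints of $\mathsf T$. The coefficients are the derivatives of $P_NH$ with respect to $\beta_0$ and $\Lambda_0(x)$, with the law of $W$ held fixed.

For a bounded score $\ell=\int(c^\top\phi+g)\,dM$, the martingale isometry gives
$$
P_N(\upsilon_\beta\ell)=c,\qquad P_N(\upsilon_x\ell)=\int_0^xg\,d\Lambda_0 .
$$
Hence $P_N(\upsilon_H\ell)$ is the derivative of $P_NH$ along the path $\{\beta_0+tc,\ \lambda_0(1+tg)\}$. This derivative also equals $P_N(H\ell)$, so $\upsilon_H=\Pi_NH$. The number of boxes and $\sup|\hat H|$ are bounded by powers of $\log N$. By linearity,
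$$
\mathcal C(\hat H)=\mathbb P_N\mathcal K_N\hat H+o_p(N^{-1/2}).
$$

*Step 2: replacing $\hat H$.* Let $y^\circ$ be $y$ with $\hat r$ in place of $r$ in its integral term. Let $H_N$ be the clipped $P_N$-average of $\omega_Ly^\circ$ on each box. The bounds on $\hat c$, $\hat\theta-\theta_*$ and the empirical Gram matrices in Section S5 give
$$
\mathbb P_N|\hat\omega\hat y-\omega_Ly^\circ|=O_p(N^{-1/4}).
$$
On boxes of probability at least $N^{-1/8}$, it follows from this and (S.2) that $\max|\hat H-H_N|=O_p(N^{-1/8})$. The other boxes contribute at most $N^{-1/16}$ times a power of $\log N$ to the $L^2$ norm. Thus $\|\hat H-H_N\|=O_p(N^{-1/17})$.

Apply (S.2) to an orthonormal basis of the functions that are constant on boxes. The supremum of $|\mathbb P_N\mathcal K_NH|$ over such $H$ with $\|H\|\le1$ is $O_p(N^{-1/2})$ times a power of $\log N$. We may therefore replace $\hat H$ by $H_N$ at a cost of $o_p(N^{-1/2})$.

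We have $\|\omega_Ly^\circ-\omega y\|\to0$. Box averages of $H_*$ converge to $H_*$ by the density argument in Lemma S2. Hence $\|H_N-H_*\|\to0$.

For $\ell=\int(c^\top\phi+g)\,dM\in\mathcal T$, condition (C2) gives
$$
\sup_wE(\ell^2\mid W=w)\lesssim|c|^2+\int g^2\lambda_0\lesssim P\ell^2 .
$$
By (C1), $P_N\ell^2\to P\ell^2$ and $P_N(H_*\ell)\to P(H_*\ell)$ uniformly on the unit ball of $\mathcal T$. Hence $\|\Pi_NH_*-\Pi H_*\|\to0$. One more application of (S.2) gives $\mathcal C(\hat H)=\mathbb P_N\mathcal KH_*+o_p(N^{-1/2})$.

*Step 3: the limit.* The influence function $\psi_*=\psi-\mathcal KH_*$ equals
$$
\frac{\omega\gamma^X1(X<\tau)}{\lambda(X\mid W)}(R-r)+(\omega y-H_*)+\Pi H_*+\omega\{E(y\mid W)-Q\}.\tag{S.13}
$$
It has conditional mean zero given $Z$. It is dominated by a constant plus a function of $X$ on $[0,\tau)$ that is square integrable against $\lambda_0$. Thus (S.1) gives the Lindeberg condition. By (S.2) and (C1), the average conditional variance converges to $P\psi_*^2$. The martingale central limit theorem gives the normal limit.

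*Step 4: efficiency.* The four terms in (S.13) lie, in order, in the closed score spaces of the reward kernel, the gap law beyond $\tau$, model (2.1) and the state transition. The function $\mathcal KH_*$ depends only on $(W,X\wedge\tau)$, is centered given $W$, and is orthogonal to $\mathcal T$. It is therefore orthogonal to all four spaces. In particular, $P\psi_*^2=\sigma^2-P(\mathcal KH_*)^2$.

Take a submodel of these kernels with bounded score $\ell$; such scores are dense in the four spaces. The mean reward has derivative $\dot r=E\{(R-r)\ell\mid W,X\}$. The Bellman operator is a contraction in supremum norm, so differentiating its fixed-point equation gives
$$
\dot V=\int E\Big\{y\ell+\int_0^\tau\chi(W,x)\dot r(W,x)\,dx\ \Big|\ Z=z\Big\}\,d\nu(z)=P(\psi\ell)=P(\psi_*\ell).
$$
The value does not depend on the behavior policy or on the initial laws of the data, and their scores are orthogonal to the transition scores. Thus $\psi_*$ is the canonical gradient.

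At parameter value $tN^{-1/2}$, Taylor expansion and (S.2) show that the log likelihood ratio of the data is
$$
tN^{1/2}\mathbb P_N\ell-t^2P\ell^2/2+o_p(1).
$$
The $o(N)$ transitions outside the main sample contribute only to the remainder. The submodels are therefore locally asymptotically normal. By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), the limit law of any regular estimator is $\mathcal N(0,\sigma_*^2)$ convolved with another law. Le Cam's third lemma and the expansion of $\hat V_*$ show that $\hat V_*$ is regular. ∎
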